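# Sharp Set-Size Thresholds for Kernel Hypothesis Testing on Set-valued Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel tests on set-valued data concern $N$ latent distributions, each seen only through $n$ observations. Bellot and van der Schaar showed that their two-sample and independence statistics have the same limit laws as oracle statistics computed from the latent distributions, by an argument that needs $n\gg N^2$. We determine how many observations are required. For their Gaussian kernel, an explicit jackknife attains the oracle limits once $n\ge(1+\varepsilon)\log N/\log\log N$, and no statistic attains them if $n\le(1-\varepsilon)\log N/\log\log N$. For the two-sample problem on compact domains we give a necessary and sufficient condition on $n$, and show that the transition takes place within one observation of a critical size. We also find the critical exponent for every radial kernel of finite positive smoothness.

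## 1 Introduction

Many studies record a small set of measurements on each of a large number of units, for instance a few visits for each of thousands of patients. Bellot and van der Schaar [3] model each set as a sample from its own latent distribution and test hypotheses about the law of these distributions. Their main results (Propositions 1 and 2 of [3]) say that replacing the latent distributions by empirical ones does not change the limit laws of two standard kernel statistics, provided the set size $n$ grows quickly enough with the number of sets $N$.

Their proof bounds each kernel entry to order $n^{-1/2}$, and the null statistic is scaled by $N$. It therefore needs $n/N^2\to\infty$, whereas in applications $n$ is often far smaller than $N$. A better analysis of the same statistic has limited reach: we show that it matches the oracle exactly when $n/\sqrt N\to\infty$.

We ask for the smallest set size at which *any* statistic can match the oracle. There are three contributions.

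1. For the Gaussian kernel used in [3], the threshold is $(1+o(1))\log N/\log\log N$ in both testing problems. It is attained by explicit statistics, even when set sizes are irregular and depend on the latent distributions.
2. For the two-sample problem on compact domains there is an integer $n^*(N)$ such that $n^*+1$ observations per set suffice. With $n^*-1$ observations, some alternatives that the oracle detects produce exactly the same data law as a null hypothesis.
3. For radial kernels of smoothness $s$, the critical exponent is $1/s$. In particular, the exponent 2 implicit in [3] cannot be lowered over the whole class of Lipschitz kernels.

## 2 Background

We observe sets $\{x_{i,j}\}_{j=1}^{n_i}$, $i=1,\dots,N$, in a standard Borel space $\mathcal X$. The latent distributions $\mathbb P_i$ are independent draws from a meta-distribution $\mathcal M_P$ on the space $\mathcal P$ of probability measures on $\mathcal X$. Given all latent distributions and set sizes, the observations are independent and $x_{i,j}\sim\mathbb P_i$.

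Throughout, $n=n_N$ is deterministic. Our positive results need only $n_i\ge n$, and $n_i$ may depend on $\mathbb P_i$. Our negative results take all $n_i=n$.

### 2.1 Embeddings of Distributions

Let $k$ be a bounded measurable kernel on $\mathcal X$ with separable RKHS $\mathcal H_k$, and put $\mu_{\mathbb P}=\int k(x,\cdot)\,d\mathbb P(x)$. We assume
$$D:=\sup_{x,x'}\|k(x,\cdot)-k(x',\cdot)\|>0 .$$
Except in Proposition 5, the kernel between distributions is the Gaussian kernel of [3, 6],
$$K(\mu_{\mathbb P},\mu_{\mathbb Q})=\exp\big(-\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|^2/2\big),$$
with its bandwidth absorbed into $k$. We write $\Phi(\mathbb P)=K(\mu_{\mathbb P},\cdot)$ and $\mu_{\mathcal M}=\int\Phi\,d\mathcal M$.

### 2.2 Hypothesis Testing with Kernels

Given a second collection $\mathbb Q_1,\dots,\mathbb Q_N\sim\mathcal M_Q$, independent of the first, the maximum mean discrepancy and its *oracle* estimate are
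$$\mathrm{MMD}=\|\mu_{\mathcal M_P}-\mu_{\mathcal M_Q}\|,\qquad \widehat{\mathrm{MMD}}=\Big\|\frac1N\sum_{i}\Phi(\mathbb P_i)-\frac1N\sum_i\Phi(\mathbb Q_i)\Big\| .$$
If $\mathcal M_P=\mathcal M_Q$, then $N\widehat{\mathrm{MMD}}^2$ converges in law to a weighted sum of $\chi^2$ variables. Under a fixed alternative, $\sqrt N(\widehat{\mathrm{MMD}}^2-\mathrm{MMD}^2)$ is asymptotically normal [8]. The statistic $\widehat{\mathrm{RMMD}}$ of [3] substitutes empirical distributions into $\widehat{\mathrm{MMD}}$.

Call a statistic $T_N\ge0$ of the observed sets **oracle equivalent** if
$$\sqrt N\,\big|T_N-\widehat{\mathrm{MMD}}\big|\to0\quad\text{in probability, uniformly over }(\mathcal M_P,\mathcal M_Q).$$
This implies the conclusion of [3]. With $\Delta=|T_N-\widehat{\mathrm{MMD}}|$, we have
$$|T_N^2-\widehat{\mathrm{MMD}}^2|\le\Delta\,(2\widehat{\mathrm{MMD}}+\Delta),\qquad \widehat{\mathrm{MMD}}=\mathrm{MMD}+O_P(N^{-1/2}).\tag{1}$$
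The difference of squares is therefore always $o_P(N^{-1/2})$. It is $o_P(N^{-1})$ under the null and under local alternatives with $\mathrm{MMD}=O(N^{-1/2})$.

### 2.3 Related work

**Two-stage sampling.** The analysis in [3] follows the theory of distribution regression [17]. Bachoc et al. [1] sharpened that theory by exploiting the near-unbiasedness of empirical embeddings. Their idea gives the sufficiency of $n\gg\sqrt N$ in Proposition 4. We know of no earlier necessary condition on the set size for these tests.

**Bias reduction.** Our explicit statistic is a generalized jackknife [16] of growing order, written through the polarization identity [18]. Jackknife and Taylor corrections for smooth functionals are studied in [5, 12, 14], and the upper bound in Proposition 5 follows that line of argument. For scalar averages in panel models, Davezies et al. [7] use Chebyshev approximation and Beyhum et al. [4] develop bias correction of infinite order. Here the target is an element of a Hilbert space, and we seek the exact number of observations.

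**Mixing distributions.** Moment matching and its duality with polynomial approximation [20] underlie the theory of binomial mixtures in Wasserstein distance, for both estimation [19] and testing [13]. Gaussian smoothing of the loss is known to give much faster rates [11, 15], and the scale $\log N/\log\log N$ is familiar from Gaussian mixtures [21]. We use these ideas. Bounds that are accurate up to a factor $C^n$ give only the leading order of the threshold, so Proposition 2 needs two further arguments (Lemmas 5 and 7).

## 3 Hypothesis Tests on Sets

The statistics below have the same form as those of [3]. The difference is that each set is represented by its subsets, with signed weights.

**Algorithm.** Fix an order $q\le n$.

1. Split the $i$-th set by index into $q$ blocks whose sizes differ by at most one. For nonempty $S\subseteq\{1,\dots,q\}$, let $\hat{\mathbb P}_{i,S}$ be the average of the empirical distributions of the blocks in $S$.
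2. In the oracle statistic, replace $\Phi(\mathbb P_i)$ by
$$\tilde\Phi_i=\sum_{S}c_S\,\Phi(\hat{\mathbb P}_{i,S}),\qquad c_S=\frac{(-1)^{q-|S|}\,|S|^q}{q!}.\tag{2}$$

Order $q=1$ gives the statistic of [3], and $q=2$ gives the half-sample jackknife. Write $\ell_N=\log N/\log\log N$.

### 3.1 The two sample problem

The null hypothesis is $\mathcal M_P=\mathcal M_Q$. Let $\widehat{\mathrm{JMMD}}$ be the statistic obtained by applying (2) to both collections.

**Proposition 1 (Asymptotic distribution).** *Let $0<\varepsilon<1$.*

*(a) If $n\ge(1+\varepsilon)\ell_N$, then $\widehat{\mathrm{JMMD}}$ of order $q=\lceil(1+\varepsilon)\ell_N\rceil$ is oracle equivalent. In particular, its square has the oracle limit laws under the null, under local alternatives and under fixed alternatives.*

*(b) If $n\le(1-\varepsilon)\ell_N$, then for every sequence of statistics $S_N$ there is a fixed pair $\mathcal M_P\ne\mathcal M_Q$ under which $\sqrt N(S_N-\mathrm{MMD}^2)$ is not bounded in probability.*

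The proofs of this and all later statements are in the Appendix. Part (b) assumes no uniformity, so it is a converse to the conclusion of [3] as originally stated.

To locate the threshold exactly, call $\mathcal M$ and $\mathcal M'$ *$n$-equivalent* if a set of size $n$ has the same law under both, that is, if $\int\mathbb P^{\otimes n}d\mathcal M=\int\mathbb P^{\otimes n}d\mathcal M'$. Define
$$\omega_n=\sup\{\|\mu_{\mathcal M}-\mu_{\mathcal M'}\|:\ \mathcal M,\mathcal M'\ \text{are } n\text{-equivalent}\},\qquad n^*=\min\{n\ge1:N\omega_n^2\le\sqrt n\}.$$

**Proposition 2 (Exact threshold).** *Let $\mathcal X\subset\mathbb R^d$ be compact and let $k$ be Hölder continuous.*

*(a) An oracle equivalent statistic exists if and only if $N\omega_n^2\to0$.*

*(b) We have $n^*/\ell_N\to1$. If $n\ge n^*+1$, an oracle equivalent statistic exists.*

*(c) If $n\le n^*-1$, there are nulls $(\mathcal M_N,\mathcal M_N)$ and alternatives $(\mathcal M_N,\mathcal M_N')$ with identical data laws, although $N\widehat{\mathrm{MMD}}^2\to\infty$ in probability under the alternatives.*

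In case (c), no test has power above its level against these alternatives, while the oracle detects them with probability tending to one.

**Example.** For binary observations, Lemma 3 gives the exact order of $\omega_n$. An oracle equivalent statistic then exists if and only if
$$\frac{N\,(D^2/8)^n}{(n+1)!\,\sqrt n}\to0 .$$

### 3.2 The independence problem

Now $(\mathbb P_i,\mathbb Q_i)\sim\mathcal M_{PQ}$, where $\mathbb Q_i$ is a distribution on a second space $\mathcal Y$. That space has a kernel $l$ satisfying the assumptions of Section 2.1, with Gaussian feature map $\Psi$. The null hypothesis is $\mathcal M_{PQ}=\mathcal M_P\otimes\mathcal M_Q$. The oracle statistic [9] is
$$\widehat{\mathrm{HSIC}}=\Big\|\frac1N\sum_i\Phi(\mathbb P_i)\otimes\Psi(\mathbb Q_i)-\Big(\frac1N\sum_i\Phi(\mathbb P_i)\Big)\otimes\Big(\frac1N\sum_i\Psi(\mathbb Q_i)\Big)\Big\|^2,$$
and $\mathrm{HSIC}$ is the same expression with expectations in place of averages.

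Unit $i$ supplies at least $n$ independent pairs from an arbitrary coupling of $\mathbb P_i$ and $\mathbb Q_i$. The product coupling describes separately sampled sets. Other couplings allow simultaneous readings to have correlated errors. Define $\widehat{\mathrm{JHSIC}}$ by applying (2) to each of $\Phi$, $\Psi$ and $\Phi\otimes\Psi$.

**Proposition 3 (Asymptotic distribution).** *Let $0<\varepsilon<1$.*

*(a) If $n\ge(1+\varepsilon)\ell_N$ and $q=\lceil(1+\varepsilon)\ell_N\rceil$, then $\sqrt N\,|\widehat{\mathrm{JHSIC}}^{1/2}-\widehat{\mathrm{HSIC}}^{1/2}|\to0$ in probability, uniformly over $\mathcal M_{PQ}$ and the couplings. The two statistics therefore have the same limit laws under the null, local alternatives and fixed alternatives.*

*(b) If $n\le(1-\varepsilon)\ell_N$, then for every sequence of statistics $S_N$ there is a fixed alternative under which $\sqrt N(S_N-\mathrm{HSIC})$ is not bounded in probability.*

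### 3.3 Practical remarks

- **Cost.** Each set has fewer than $2^q=N^{o(1)}$ weighted subsets, so both jackknife statistics need $N^{2+o(1)}$ evaluations of the Gaussian kernel. The statistic behind Proposition 2 uses an exhaustive search and is not intended for computation. The thresholds are asymptotic, and we make no claim about the best order $q$ for moderate $N$.
- **Weights and permutations.** Lemma 2 allows arbitrary weights on the sets. It shows in particular that each randomly permuted copy of $\widehat{\mathrm{JMMD}}$ is within $o_P(N^{-1/2})$ of the corresponding permuted oracle statistic.

The next two results show that both the correction and the smoothness of the kernel are needed.

**Proposition 4 (The uncorrected statistic).** *Let all sets have size $n\to\infty$. Then $\widehat{\mathrm{RMMD}}$ is oracle equivalent if and only if $n/\sqrt N\to\infty$.*

**Proposition 5 (Other radial kernels).** *Let $K(u,v)=\mathbb E\exp(-\tau^2\|u-v\|^2/2)$ for a random variable $\tau\ge0$, and suppose $s:=\sup\{p:\mathbb E\tau^{2p}<\infty\}\in(0,\infty)$. Let $n=\lceil N^\gamma\rceil$ with $\gamma>0$. If $\gamma>1/s$, then $\widehat{\mathrm{JMMD}}$ of order $\lceil s\rceil$ is oracle equivalent. If $\gamma<1/s$, no statistic is.*

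The Lipschitz kernel $e^{-\|u-v\|}$ has $\tau=1/|Z|$ with $Z$ standard normal. Hence $s=1/2$, and its critical exponent is 2.

## 4 Conclusions

With the Gaussian kernel, tests on $N$ sets can behave as if the latent distributions were known once each set has about $\log N/\log\log N$ observations, and this cannot be achieved with fewer. For two samples on a compact domain, the transition is located to within one observation. For independence we have determined its leading order, including the constant.

# Appendix

The appendix has two parts.

- Section A proves Propositions 1, 2 and 3, in Sections A.1, A.2 and A.3 respectively.
- Section B proves Propositions 4 and 5.

Positive constants $c,C$ may change from line to line. They never depend on $N$, $n$ or the meta-distributions. The Efron–Stein, Hoeffding and bounded differences inequalities are used in their standard forms [2].

## A Proofs

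### A.1 Asymptotic distribution of $\widehat{\mathrm{JMMD}}^2$

We split $\Phi$ into a polynomial, which (2) estimates without bias, and a remainder of size $C^q/\sqrt{q!}$.

#### A.1.1 Background

Choose $z\in\mathcal H_k$ and $R$ such that $\|k(x,\cdot)-z\|\le R$ for all $x$. Put $u_{\mathbb P}=\mu_{\mathbb P}-z$, so that $\|u_{\mathbb P}\|\le R$.

Let $W$ be an isonormal Gaussian process on $\mathcal H_k$. Regard the complex $L^2$ space of $W$ as a real Hilbert space $\mathbb H$. Then $\langle e^{\mathrm iW(u_{\mathbb P})},e^{\mathrm iW(u_{\mathbb Q})}\rangle=K(\mu_{\mathbb P},\mu_{\mathbb Q})$. Norms of linear combinations of features depend only on $K$, so we may take $\Phi(\mathbb P)=e^{\mathrm iW(u_{\mathbb P})}$.

Hölder's inequality gives
$$\|W(u_1)\cdots W(u_m)\|\le\sqrt{(2m-1)!!}\,\prod_j\|u_j\| .$$
Define $\beta_m(r)=r^m\sqrt{(2m-1)!!}/m!$. For $m\ge1$,
$$\beta_m(r)^2=\frac{(2r^2)^m}{m!}\,4^{-m}\binom{2m}{m}\asymp\frac{(2r^2)^m}{m!\sqrt m}.\tag{3}$$
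Put
$$p_n(\mathbb P)=\sum_{m=0}^n\frac{(\mathrm iW(u_{\mathbb P}))^m}{m!},\qquad r_n=\Phi-p_n,\qquad b_n=\beta_{n+1}(R).$$
The degree-$n$ Taylor remainder of $e^{\mathrm it}$ is bounded by $|t|^{n+1}/(n+1)!$, and its derivative by $|t|^n/n!$. Hence
$$\|r_n(\mathbb P)\|\le b_n,\qquad\|r_n(\mathbb P)-r_n(\mathbb Q)\|\le\frac{(n+1)b_n}{R}\,\|u_{\mathbb P}-u_{\mathbb Q}\|.\tag{4}$$

A *polynomial of degree at most $q$* is a map $F(\mathbb P)=\int h\,d\mathbb P^{\otimes q}$, where $h$ is bounded, measurable and symmetric with values in a separable Hilbert space. By symmetrization, this includes all bounded multilinear maps of order at most $q$ evaluated at $(u_{\mathbb P},\dots,u_{\mathbb P})$.

For a set split into $q$ blocks and any map $F$ on $\mathcal P$, write $\mathcal A_qF=\sum_Sc_SF(\hat{\mathbb P}_S)$. Note that
$$\sum_S|c_S|\le 2^qq^q/q!\le(2e)^q.\tag{5}$$

#### A.1.2 Results

**Lemma 1** (Polarization). *Let $F(\mathbb P)=\int h\,d\mathbb P^{\otimes q}$ be a polynomial, and let $\hat{\mathbb P}_1,\dots,\hat{\mathbb P}_q$ be the block distributions of a set drawn from $\mathbb P$. Then $\mathcal A_qF=\int h\,d(\hat{\mathbb P}_1\otimes\cdots\otimes\hat{\mathbb P}_q)$ and $\mathbb E\mathcal A_qF=F(\mathbb P)$.*

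*Proof.* Expand $|S|^qF(\hat{\mathbb P}_S)$ as a sum over tuples in $S^q$. A tuple with range $I$ receives the total coefficient $\sum_{S\supseteq I}(-1)^{q-|S|}/q!$. This vanishes unless the tuple is one of the $q!$ permutations, in which case it equals $1/q!$. The second claim holds because the blocks are independent with mean $\mathbb P$. ∎

**Lemma 2** (Error of the corrected features). *Conditionally on the latent distributions and set sizes, for all real weights $w_i$,*
$$\Big(\mathbb E\Big\|\sum_iw_i\big(\tilde\Phi_i-\Phi(\mathbb P_i)\big)\Big\|^2\Big)^{1/2}\le\frac{C\|w\|_2}{\sqrt q}+\frac{C^q\|w\|_1}{\sqrt{q!}}.$$

*Proof.* For one set, Lemma 1 shows that
$$\mathcal A_qp_q=\sum_{m=0}^q\frac{\mathrm i^m}{m!}\binom qm^{-1}\sum_{|S|=m}\ \prod_{j\in S}W(u_{\hat{\mathbb P}_j}),$$
and that this has mean $p_q(\mathbb P)$. Replacing one block affects a fraction $m/q$ of the products of order $m$. It therefore moves the sum by at most $(2/q)\sum_{m\ge1}m\beta_m(R)\le C/q$. The Efron–Stein inequality, applied to each coordinate of $\mathbb H$, gives
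$$\mathbb E\|\mathcal A_qp_q-p_q(\mathbb P)\|^2\le C/q.\tag{6}$$
These errors are centered and independent across sets, which yields the first term. By (3), (4) and (5),
$$\|\mathcal A_qr_q-r_q(\mathbb P)\|\le\big(1+(2e)^q\big)b_q\le C^q/\sqrt{q!},$$
which yields the second. ∎

*Proof of Proposition 1(a).* Apply Lemma 2 to all $2N$ sets with weights $\pm1/N$. This gives
$$\sqrt N\,\mathbb E\big|\widehat{\mathrm{JMMD}}-\widehat{\mathrm{MMD}}\big|\le Cq^{-1/2}+C^q\sqrt{N/q!}.$$
Since $q!=N^{1+\varepsilon+o(1)}$ and $C^q=N^{o(1)}$, the right side tends to zero. The limit laws follow from (1). ∎

#### A.1.3 The converse

Fix $x_0,x_1$ with $a:=\frac12\|k(x_0,\cdot)-k(x_1,\cdot)\|>0$. Under the assumptions of Proposition 2, choose them so that $a=D/2$. For $t\in[-1,1]$ let
$$\mathbb B_t=\tfrac{1-t}2\delta_{x_0}+\tfrac{1+t}2\delta_{x_1}.$$
We identify measures on $[-1,1]$ with measures on $\mathcal P$ through $t\mapsto\mathbb B_t$. With $Z$ standard normal,
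$$\langle\Phi(\mathbb B_t),\Phi(\mathbb B_{t'})\rangle=\mathbb Ee^{\mathrm iaZ(t-t')}.$$

Let $\nu_m$ be the image of the measure $\cos(m\vartheta)\,d\vartheta/\pi$ on $[0,\pi]$ under $t=\cos\vartheta$. It annihilates polynomials in $t$ of degree below $m$. Hence, for $m>n$, the probability measures $\nu_0$ and $\nu_0+\nu_m$ are $n$-equivalent. Put $h_m(t)=\langle\Phi(\mathbb B_t),\int\Phi\,d\nu_m\rangle$.

**Lemma 3** (Indistinguishable meta-distributions).

*(i) For all $n\ge1$, $c\,\beta_{n+1}(a/2)\le\omega_n\le2b_n$.*

*(ii) For all large odd $m$, $|h_m(1/m)-h_m(0)|\ge c^m/\sqrt{m!}$.*

*(iii) If $\mathcal X=\{x_0,x_1\}$, then $\omega_n\le4\beta_{n+1}(a/2)$.*

*Proof.* We use the classical Bessel function identities
$$\int e^{\mathrm ixt}d\nu_m(t)=\mathrm i^mJ_m(x),\qquad J_m(x)=\frac{(x/2)^m}{m!}g_m(x^2),\qquad g_m(y)=\sum_{j\ge0}\frac{(-y/4)^j\,m!}{j!\,(m+j)!},$$
and the classical bound $|g_m|\le1$ on $[0,\infty)$. The series shows that $g_m(my)\to e^{-y/4}$ locally uniformly. If $Y_j$ denotes a $\chi^2_j$ variable, then $\mathbb E[Z^{2j}g(Z^2)]=(2j-1)!!\,\mathbb Eg(Y_{2j+1})$ for bounded $g$.

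(i) We have
$$\Big\|\int\Phi\,d\nu_m\Big\|^2=\mathbb EJ_m(aZ)^2=\beta_m(a/2)^2\,\mathbb E\big[g_m(a^2Y_{2m+1})^2\big].$$
The last expectation is positive for every $m$. It tends to $e^{-a^2}$, because $Y_{2m+1}/m\to2$ in probability. Taking $m=n+1$ gives the lower bound. For the upper bound, $p_n$ has the same integral under $n$-equivalent meta-distributions, and $\|r_n\|\le b_n$.

(ii) We have $h_m(t)=\mathrm i^m\mathbb E[e^{-\mathrm iaZt}J_m(aZ)]$. For odd $m$ put $A_m=(a/2)^m\,m!!/m!$, so that $A_m\ge(a/2)^m/\sqrt{m!}$. Then
$$|h_m'(0)|=aA_m\,|\mathbb Eg_m(a^2Y_{m+2})|=aA_m\big(e^{-a^2/4}+o(1)\big).$$
Cauchy–Schwarz gives $\mathbb E|Z|^{m+2}\le m!!\sqrt{m+2}$, so $|h_m''|\le a^2A_m\sqrt{m+2}$. By Taylor's theorem, $|h_m(1/m)-h_m(0)|\ge cA_m/m$ for large $m$.

(iii) For a unit vector $f$, the $m$-th derivative of $t\mapsto\langle f,\Phi(\mathbb B_t)\rangle$ is bounded by $a^m\sqrt{(2m-1)!!}$. Interpolation at $n+1$ Chebyshev nodes approximates this function by a polynomial of degree $n$, with error at most $2\beta_{n+1}(a/2)$. That polynomial has the same integral under $n$-equivalent meta-distributions. ∎

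*Proof of Proposition 1(b).* Let $\mathcal S$ be the set of pairs of distinct probability measures on $[-1,1]$, with the total variation metric. It is open in a complete metric space, so Baire's theorem applies to it. For integers $L\ge1$ let
$$\mathcal S_L=\big\{(\mathcal M,\mathcal M')\in\mathcal S:\ \Pr\big(\sqrt N|S_N-\mathrm{MMD}^2|>L\big)\le1/3\ \text{ for all }N\big\}.$$
For each $N$, both $\mathrm{MMD}^2$ and the data law (in total variation) are continuous on $\mathcal S$. The displayed probability is thus lower semicontinuous, and $\mathcal S_L$ is closed.

Suppose the claim fails. Then the $\mathcal S_L$ cover $\mathcal S$, and one of them contains a ball around some $(\mathcal M,\mathcal M')$. Let $m$ be the least odd integer exceeding $(1-\varepsilon)\ell_N$. For a small $\eta>0$ not depending on $N$, the ball contains the four pairs
$$\big((1-\eta)\mathcal M+\eta(\nu_0+e\nu_m),\ \ (1-\eta)\mathcal M'+\eta\delta_t\big),\qquad e\in\{0,1\},\quad t\in\{0,1/m\}.$$

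Two pairs that differ only in $e$ have the same data law. Two events of probability at least $2/3$ must intersect, so the values of $\mathrm{MMD}^2$ at these two pairs differ by at most $2L/\sqrt N$. The mixed difference of $\mathrm{MMD}^2$ in $e$ and $t$ comes only from the cross term of the squared norm. Therefore
$$2\eta^2\,|h_m(1/m)-h_m(0)|\le4L/\sqrt N .$$
By Lemma 3(ii), the left side is at least $N^{-(1-\varepsilon)/2+o(1)}$. This is a contradiction. ∎

### A.2 The exact threshold

Lemmas 4 and 5 give the two directions of Proposition 2(a). Lemmas 6 and 7 show that each extra observation divides $\omega_n$ by a factor of order at least $\sqrt n$.

#### A.2.1 Necessity

**Lemma 4.** *Let $K$ be any kernel with $K(u,u)=1$. Suppose that, along a subsequence, $\sqrt N\|\mu_{\mathcal M_N}-\mu_{\mathcal M_N'}\|\ge\rho>0$, while the laws of one set under $\mathcal M_N$ and $\mathcal M_N'$ are at total variation distance $o(1/N)$. Then no statistic is oracle equivalent.*

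*Proof.* Replacing $\mathcal M_N'$ by a mixture with $\mathcal M_N$, we may assume $\sqrt N\|\mu_{\mathcal M_N}-\mu_{\mathcal M_N'}\|=\rho$. For $X_N=\sqrt N\,\widehat{\mathrm{MMD}}$ we have
$$\mathbb EX_N^2=N\,\mathrm{MMD}^2+2-\|\mu_{\mathcal M_P}\|^2-\|\mu_{\mathcal M_Q}\|^2 .$$
Its values under $(\mathcal M_N,\mathcal M_N')$ and $(\mathcal M_N,\mathcal M_N)$ differ by $\rho^2+o(1)$. Under both pairs $\mathbb EX_N^4$ is bounded, since the features are bounded and independent. Hence, for a large fixed $A$, the two values of $\mathbb E\min(X_N^2,A)$ eventually differ by at least $\rho^2/2$.

If $T_N$ were oracle equivalent, the two values of $\mathbb E\min(NT_N^2,A)$ would differ by at least $\rho^2/2-o(1)$. This is impossible, because the two data laws are at total variation distance $o(1)$. ∎

#### A.2.2 Sufficiency

For the rest of Section A.2 we assume the hypotheses of Proposition 2. Then $\mathcal P$ is weakly compact and $\Phi$ is continuous. For a finite signed measure $\nu$ on $\mathcal P$, the Jordan decomposition and the definition of $\omega_n$ give
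$$\int\mathbb P^{\otimes n}d\nu=0\quad\Longrightarrow\quad\Big\|\int\Phi\,d\nu\Big\|\le\tfrac12\,\omega_n\,|\nu|(\mathcal P).\tag{7}$$

The bias bound in Lemma 2 exceeds $\omega_n$ by an exponential factor. We remove that factor by approximating the remainder separately in each of finitely many directions.

**Lemma 5** (Estimation at the identification limit). *For all $n,N\ge1$ there is an estimator $\hat\mu$ such that, for all $\mathbb P_1,\dots,\mathbb P_N$,*
$$\mathbb E\Big\|\hat\mu-\frac1N\sum_i\Phi(\mathbb P_i)\Big\|\le11\,\omega_n+\frac C{\sqrt{nN}}.$$

*Proof.* Write $\omega=\omega_n$ and $b=b_n$. By (3) and Lemma 3(i), $1/2\le b/\omega\le C^n$. Split each set into $n$ blocks. By (6), the average of $\mathcal A_np_n$ over the sets estimates $N^{-1}\sum_ip_n(\mathbb P_i)$ with mean error at most $C/\sqrt{nN}$. It remains to estimate $v=N^{-1}\sum_ir_n(\mathbb P_i)$.

*Step 1: a finite family of distributions.* Let $\eta=R\omega/((n+1)b)$, so that $c^n\le\eta\le R$. By Hölder continuity, $\mathcal X$ can be partitioned into $H\le C^n$ cells on each of which $x\mapsto k(x,\cdot)$ varies by at most $\eta/2$.

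Given $\mathbb P$, move the mass of each cell to a fixed point of that cell. Then round the masses up or down to multiples of $1/H'$, where $H'=\lceil2RH/\eta\rceil$, keeping their sum equal to one. Together these steps move $u_{\mathbb P}$ by at most $\eta$. The resulting distributions form a set $G$ with $\log|G|\le H\log(H'+1)\le C^n$.

Let $V$ be the finite set of averages $N^{-1}\sum_ir_n(\mathbb P_i')$ with all $\mathbb P_i'\in G$. By (4), some $v^\circ\in V$ satisfies $\|v^\circ-v\|\le\omega$.

*Step 2: a finite family of directions.* We use a perceptron covering argument, as in [22]. Given a unit vector $f\in\mathbb H$, start from $f'=0$. While some $\mathbb P\in G$ has $|\langle f-f',r_n(\mathbb P)\rangle|>\omega$, add $\pm(\omega/b^2)r_n(\mathbb P)$ to $f'$, with the sign of that inner product. Each step lowers $\|f-f'\|^2$ by at least $\omega^2/b^2$. The procedure therefore stops within $b^2/\omega^2$ steps, with $\|f'\|\le2$.

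The set $\mathcal F$ of all possible outputs satisfies $\log|\mathcal F|\le(b/\omega)^2\log(2|G|+1)\le C^n$. Taking $f$ in the direction of $v'-v''$ shows that
$$\|v'-v''\|\le2\omega+\max_{f\in\mathcal F}|\langle f,v'-v''\rangle|\qquad\text{for all }v',v''\in V.\tag{8}$$

*Step 3: best approximation in each direction.* Let $\Pi_n\subset C(\mathcal P)$ be the space of real polynomials $\int h\,d\mathbb P^{\otimes n}$ with $h$ continuous. The measures annihilating $\Pi_n$ are exactly those in (7). By the Hahn–Banach and Riesz theorems, $\langle f,\Phi\rangle$ lies within uniform distance $\omega\|f\|/2$ of $\Pi_n$.

Since $\langle f,p_n\rangle\in\Pi_n$, for each $f\in\mathcal F$ we can choose $\pi_f\in\Pi_n$ with
$$\sup_{\mathcal P}|\langle f,r_n\rangle-\pi_f|\le2\omega,\qquad\text{and hence}\qquad\sup_{\mathcal P}|\pi_f|\le2b+2\omega\le6b .$$
Let $\hat y_f$ be the average of $\mathcal A_n\pi_f$ over the $N$ sets. By Lemma 1, $|\mathbb E\hat y_f-\langle f,v\rangle|\le2\omega$. By (5), the summands are bounded by $6(2e)^nb$. Put $\xi=\max_{f\in\mathcal F}|\hat y_f-\mathbb E\hat y_f|$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
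$$\mathbb E\xi\le6(2e)^nb\sqrt{\frac{2\log(2|\mathcal F|)}N}\le\frac{C^n}{\sqrt{n!\,N}}\le\frac{C}{\sqrt{nN}}.$$

*Step 4: minimum distance.* Let $\hat v$ minimize $\max_{f\in\mathcal F}|\langle f,v'\rangle-\hat y_f|$ over $v'\in V$. At $v^\circ$ this criterion is at most $4\omega+\xi$. By (8), $\|\hat v-v^\circ\|\le10\omega+2\xi$, and so $\|\hat v-v\|\le11\omega+2\xi$. Take $\hat\mu$ to be $\hat v$ plus the average of $\mathcal A_np_n$. ∎

#### A.2.3 The effect of one more observation

We need the strict form of Jung's inequality for compact sets [10], and include its short proof.

**Lemma 6.** *The center $z$ and radius $R$ can be chosen so that $\kappa:=2R^2/D^2<1$.*

*Proof.* Let $\mathbb P^*$ maximize the continuous function $\mathbb P\mapsto\int k(x,x)\,d\mathbb P-\|\mu_{\mathbb P}\|^2$. Let $R^2$ be the maximum, and put $z=\mu_{\mathbb P^*}$. The derivative at $\mathbb P^*$ toward $\delta_x$ is $\|k(x,\cdot)-z\|^2-R^2$, which must be nonpositive. Moreover,
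$$2R^2=\iint\|k(x,\cdot)-k(x',\cdot)\|^2\,d\mathbb P^*(x)\,d\mathbb P^*(x')<D^2 .$$
The inequality is strict because finitely many sets of feature diameter at most $D/2$ cover $\mathcal X$, and one of them has positive mass. ∎

**Lemma 7** (Contraction). *For all $n\ge1$, $\omega_{n+1}^2\le C\omega_n^2/n$.*

*Proof.* Choose $z,R$ as in Lemma 6 and write $u=u_{\mathbb P}$. Let $\nu$ be the difference of two $(n+1)$-equivalent meta-distributions, so that $|\nu|(\mathcal P)\le2$. Expanding $e^{\langle u,u'\rangle}$ gives
$$\Big\|\int\Phi\,d\nu\Big\|^2=\sum_{m\ge0}\alpha_m,\qquad\alpha_m=\frac1{m!}\Big\|\int e^{-\|u\|^2/2}\,u^{\otimes m}\,d\nu\Big\|^2 .$$
We split this sum at $m=\theta n$, where $\theta\in(0,1)$ is chosen below.

*High orders.* Let $(e_j)$ be an orthonormal basis of $\mathcal H_k$. The function $\langle e_j,u\rangle$ has degree one, so the measure $\langle e_j,u\rangle\,\nu$ satisfies the hypothesis of (7). By (7) and Cauchy–Schwarz,
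$$\sum_mm\,\alpha_m=\iint\langle u,u'\rangle K(u,u')\,d\nu\,d\nu=\sum_j\Big\|\int\langle e_j,u\rangle\,\Phi\,d\nu\Big\|^2\le\frac{\omega_n^2}{2}\int\|u\|^2d|\nu|\le R^2\omega_n^2 .$$
Hence $\sum_{m>\theta n}\alpha_m\le R^2\omega_n^2/(\theta n)$.

*Low orders.* For $m\le\theta n$, put $j=\lfloor(n+1-m)/2\rfloor+1$ and $L=m+2j\in\{n+2,n+3\}$. Let $\psi$ interpolate $e^{-y/2}$ at the $j$ Chebyshev nodes of $[0,R^2]$. Its error on that interval is at most $2(R^2/8)^j/j!$.

The polynomial $\psi(\|u\|^2)u^{\otimes m}$ has degree at most $2(j-1)+m\le n+1$, so its integral against $\nu$ vanishes. Using $(2j)!\le4^j(j!)^2$, we obtain
$$\alpha_m\le16\,\frac{R^{2m}}{m!}\,\frac{(R^2/8)^{2j}}{(j!)^2}\le16\cdot4^m\binom Lm\frac{(R^2/4)^L}{L!}.$$
Now $R^2/4=\kappa D^2/8$. By (3) and Lemma 3(i) with $a=D/2$,
$$\frac{(R^2/4)^L}{L!}\le C\kappa^n\,\frac{(D^2/8)^{n+1}}{(n+1)!}\le C\kappa^n\sqrt n\,\omega_n^2 .$$
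For $0<t<1$, the binomial theorem gives $\sum_{m\le\theta n}4^m\binom{n+3}m\le t^{-\theta n}(1+4t)^{n+3}$. Thus
$$\sum_{m\le\theta n}\alpha_m\le C\sqrt n\,\big[\kappa(1+4t)t^{-\theta}\big]^n\omega_n^2 .$$

Since $\kappa<1$, we can choose first $t$ and then $\theta$ so that the bracket is below one. Both parts of the sum are then at most $C\omega_n^2/n$. Taking the supremum over $\nu$ finishes the proof. ∎

*Proof of Proposition 2.* (a) If $N\omega_n^2\not\to0$, apply Lemma 4. If $N\omega_n^2\to0$, then $n\to\infty$, because every $\omega_n$ is positive. Apply Lemma 5 to both collections. The distance between the two estimators is oracle equivalent.

(b) The sequence $\omega_n$ is nonincreasing. By (3) and Lemma 3(i), $\log\omega_n^{-2}=n\log n+O(n)$, which gives $n^*/\ell_N\to1$. For $n\ge n^*+1$, Lemma 7 gives
$$N\omega_n^2\le CN\omega_{n^*}^2/n^*\le C/\sqrt{n^*}\to0,$$
and (a) applies.

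(c) For $n\le n^*-1$, the definition of $n^*$ gives $N\omega_n^2>\sqrt{n^*-1}\to\infty$. Choose $n$-equivalent $\mathcal M_N,\mathcal M_N'$ whose discrepancy is at least $\omega_n/2$, and use the second relation in (1). ∎

### A.3 Asymptotic distribution of $\widehat{\mathrm{JHSIC}}$

*Proof of Proposition 3.* (a) Equip $\mathcal X\times\mathcal Y$ with the kernel $k(x,x')+l(y,y')$. Every coupling of $\mathbb P$ and $\mathbb Q$ then has mean embedding $(\mu_{\mathbb P},\mu_{\mathbb Q})\in\mathcal H_k\oplus\mathcal H_l$. The map $\Phi\otimes\Psi$ is a feature map of the Gaussian kernel on this direct sum.

Lemma 2 therefore applies to all three averages in $\widehat{\mathrm{HSIC}}$. Their errors $\Delta_{xy},\Delta_x,\Delta_y$ in norm are uniformly $o_P(N^{-1/2})$. The oracle averages have norm at most one, so
$$\big|\widehat{\mathrm{JHSIC}}^{1/2}-\widehat{\mathrm{HSIC}}^{1/2}\big|\le\Delta_{xy}+\Delta_x+\Delta_y+\Delta_x\Delta_y=o_P(N^{-1/2}).$$
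The same inequality, comparing oracle averages with their expectations, gives $\widehat{\mathrm{HSIC}}^{1/2}=\mathrm{HSIC}^{1/2}+O_P(N^{-1/2})$. The limit laws follow as in (1).

(b) Choose $y_0,y_1$ with $l(y_0,\cdot)\ne l(y_1,\cdot)$. Given $(\mathcal M,\mathcal M')\in\mathcal S$, let $\mathbb Q$ equal $\delta_{y_0}$ or $\delta_{y_1}$ with equal probability. Draw $\mathbb P$ from $\mathcal M$ in the first case and from $\mathcal M'$ in the second. Then
$$\mathrm{HSIC}=\tfrac1{16}\,\|\Psi(\delta_{y_0})-\Psi(\delta_{y_1})\|^2\,\|\mu_{\mathcal M}-\mu_{\mathcal M'}\|^2 .$$
The data law is continuous in $(\mathcal M,\mathcal M')$ and is unchanged when $\mathcal M$ is replaced by an $n$-equivalent measure. These are the only properties of the data law used in the proof of Proposition 1(b), so that proof applies. ∎

## B Other statistics and kernels

### B.1 The uncorrected statistic

*Proof of Proposition 4.* For the empirical distribution $\hat{\mathbb P}$ of one set, $u_{\hat{\mathbb P}}-u_{\mathbb P}$ is centered with second moment at most $R^2/n$. Expanding $\Phi$ around $u_{\mathbb P}$ to orders zero and one gives
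$$\mathbb E\|\Phi(\hat{\mathbb P})-\Phi(\mathbb P)\|^2\le R^2/n,\qquad\|\mathbb E\Phi(\hat{\mathbb P})-\Phi(\mathbb P)\|\le\sqrt3R^2/(2n).$$
Hence $\mathbb E|\widehat{\mathrm{RMMD}}-\widehat{\mathrm{MMD}}|\le C/n+C/\sqrt{nN}$, which proves sufficiency.

For necessity, let all $\mathbb P_i=\mathbb B_0$ and all $\mathbb Q_i=\mathbb B_1$, and put $g(y)=e^{-y^2/2}$. Then $\widehat{\mathrm{MMD}}^2=2-2g(a)$, while
$$\widehat{\mathrm{RMMD}}=\|\mathbb E\Phi(\hat{\mathbb P})-\Phi(\mathbb B_1)\|+O_P\big((nN)^{-1/2}\big).$$
Let $\hat t,\hat t'$ be independent means of $n$ random signs. The square of this norm is
$$\mathbb Eg\big(a(\hat t-\hat t')\big)+1-2\mathbb Eg\big(a(1-\hat t)\big)=2-2g(a)-\frac{a^2(1+g''(a))}n+O(n^{-2}).$$
Since $1+g''(a)=1+(a^2-1)e^{-a^2/2}>0$, the bias has exact order $1/n$. Oracle equivalence therefore forces $\sqrt N/n\to0$. ∎

### B.2 Radial kernels of finite smoothness

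*Proof of Proposition 5.* Take $\Phi(\mathbb P)=e^{\mathrm i\tau W(u_{\mathbb P})}$, with $\tau$ independent of $W$.

*Upper bound.* Choose $p\in(1/\gamma,s)$. Let $F$ be the Taylor polynomial of $\Phi$ at $u_{\mathbb P}$ of degree $j=\lceil p\rceil-1\le q$. The degree-$j$ remainder of $e^{\mathrm it}$ is at most $2\min(|t|^j,|t|^{j+1})\le2|t|^p$. Since $\mathbb E\tau^{2p}<\infty$,
$$\|\Phi(\mathbb Q)-F(\mathbb Q)\|\le C\|u_{\mathbb Q}-u_{\mathbb P}\|^p .$$
Every block has at least $\lfloor n/q\rfloor$ points and $q$ is fixed. The bounded differences inequality thus gives $\mathbb E\|u_{\hat{\mathbb P}_S}-u_{\mathbb P}\|^p\le Cn^{-p/2}$. By Lemma 1, $\mathbb E\mathcal A_qF=F(\mathbb P)=\Phi(\mathbb P)$. The bias of $\tilde\Phi$ is therefore $O(n^{-p/2})=o(N^{-1/2})$.

Also $\sum_Sc_S=1$ by Lemma 1, and $\Phi$ is bounded and uniformly continuous in $u_{\mathbb P}$. Hence $\mathbb E\|\tilde\Phi-\Phi(\mathbb P)\|^2\to0$ uniformly in $\mathbb P$. Averaging over the independent sets proves oracle equivalence.

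*Lower bound.* Choose $p\in(s,1/\gamma)$ and an integer $j$ with $p(\gamma+4/j)<1$. Put $h=h_N=n^{-1/2}N^{-2/j}$. For large $N$, let $\mathcal M_N$ and $\mathcal M_N'$ be the positive and negative parts of
$$\nu=2^{1-j}\sum_{r=0}^j(-1)^r\binom jr\delta_{rh}$$
on $[-1,1]$. Both are probability measures, and their moments of order below $j$ agree.

The densities of $\mathbb B_t^{\otimes n}$ and $\mathbb B_{t'}^{\otimes n}$ have inner product $(1+tt')^n$ in $L^2(\mathbb B_0^{\otimes n})$. The squared $L^2$ distance between the two laws of one set is thus
$$\sum_{m\ge j}\binom nm\Big(\int t^md\nu\Big)^2\le4\sum_{m\ge j}\frac{(nj^2h^2)^m}{m!}=O(N^{-4}).$$
Their total variation distance is therefore $O(N^{-2})$. On the other hand,
$$\|\mu_{\mathcal M_N}-\mu_{\mathcal M_N'}\|^2=4\,\mathbb E\sin^{2j}(a\tau Zh/2)\ge c\Pr(\tau\ge1/h),$$
because $\mathbb E\sin^{2j}(yZ)$ is bounded away from zero for $y\ge a/2$.

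We have $\Pr(\tau\ge1/h_N)\ge h_N^{2p}$ for infinitely many $N$. Otherwise, since $h_N\downarrow0$ and $h_N/h_{N+1}$ is bounded, we would have $\Pr(\tau\ge y)=O(y^{-2p})$ and hence $s\ge p$. Finally, $Nh_N^{2p}\asymp N^{1-p(\gamma+4/j)}\to\infty$. Lemma 4 applies along this subsequence. ∎
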